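# Bandit Tensor PCA and the Minimax Regret of Polynomial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit problems whose mean reward is an unknown polynomial of fixed degree $q$ in $d$ variables. Quadratic forms on the sphere give bandit PCA, and higher degrees give its tensor version. We show that the minimax regret after $T$ rounds is
$$\Theta\big(\min\{T,\ d^{(q+1)/2}\sqrt T\}\big)$$
on the sphere for every $q\ge3$, and on the Boolean cube for every $q\ge2$. For $q\geq4$, the same rate holds on every convex body once $T\ge\mathrm{poly}(d)$. The lower bounds use a fixed reward function with i.i.d. noise, and they improve the previous stochastic bound by a factor of $\sqrt d$. Our main tool shows that the power method has no counterpart for tensors. Maximizing a form of degree $q\ge3$ over the sphere to within any constant factor takes $\Omega(d^q)$ adaptive linear measurements, even with exact answers and unlimited computation.

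## 1 Introduction

Suppose that we want the leading eigenvector of a symmetric $d\times d$ matrix, but can only evaluate its quadratic form. We do not need to learn the whole matrix. The power method finds a constant-factor approximation with $O(\log d)$ matrix-vector products (Kuczyński and Woźniakowski, 1992), and hence with $O(d\log d)$ adaptively chosen evaluations. This paper asks whether adaptivity offers a similar saving for polynomials of higher degree, and what the answer implies for learning with bandit feedback.

Our starting point is the *bandit PCA* problem of Kotłowski and Neu (2019), in which a learner repeatedly picks a unit vector and observes only the value of a quadratic form there. They proved a regret bound of order $d^{3/2}\sqrt T$ and, using i.i.d. losses, a lower bound of order $d\sqrt T$, both up to logarithms. They left the factor $\sqrt d$ open, and asked more broadly how much can be gained by choosing measurements adaptively.

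The same gap appears in every degree. A polynomial of degree $q$ is linear in $O(d^q)$ features, and the sphere has nets of size $e^{\tilde O(d)}$. Generic linear bandit algorithms therefore achieve regret $\tilde O(d^{(q+1)/2}\sqrt T)$. For a fixed reward function, the best lower bound we know of is $\Omega(d^{q/2}\sqrt T)$ (Huang et al., 2021). That work also shows that noisy power iterations attain the smaller rate on certain low-rank polynomials. So the question is whether a learner must estimate the entire polynomial, or can find its way to the maximum using much less information.

We show that it must pay for the entire polynomial. The minimax regret is $\Theta(\min\{T,d^{(q+1)/2}\sqrt T\})$ on the sphere for $q\ge3$ and on the cube for $q\ge2$, with no logarithmic gap. In these cases a design fixed in advance finds a near-optimal point as quickly as any adaptive procedure, up to constants. An adversary who changes the polynomial in every round increases the regret by at most a logarithmic factor.

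The obstruction is also present without noise. Approximately maximizing a cubic form on the sphere takes $\Omega(d^3)$ exact evaluations, $\Omega(d^2)$ gradients, or $\Omega(d)$ Hessians. Up to constants, each of these is the cost of reading the whole form.

Our hard instance is a Gaussian tensor plus a spike $\alpha\sqrt d\,u_1\otimes\cdots\otimes u_q$, where $\alpha$ is a large constant. Counting the learner's total information does not suffice to analyze it. Measurements that capture a fraction $\delta$ of the spike's energy can carry about $\alpha^2\delta d$ nats, which could be enough to capture a fraction $\alpha^2\delta$ in the next step. For matrices this amplification does occur, and it is exactly the power method.

Two facts stop the amplification for tensors. To first order, only information about an *individual* factor $u_i$ helps the learner aim its measurements. When at least two other factors are unknown, that information is only $O(\alpha^4\delta^{3/2}d)$, which is negligible next to $\delta d$ for small $\delta$.

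### 1.1 Related work

Blanchard, Ostrovskii and Saha (2026) determined the regret of bandit PCA against adaptive adversaries up to logarithms, obtaining $d^{3/2}\sqrt T$ at full rank. Their adversary refines a hidden subspace in response to the learner's actions. In our lower bounds the reward function is drawn once and never changes.

In the stochastic setting, Lattimore and Hao (2021) showed that bandit phase retrieval has regret $\tilde\Theta(d\sqrt T)$. Huang et al. (2021) studied low-rank polynomials, and Rajaraman et al. (2024) studied general ridge functions. The lower bounds in these works hide a single direction. We hide a spike inside a high-rank random polynomial, which repeated sampling cannot average away.

For the spiked matrix model, Simchowitz, El Alaoui and Recht (2018) proved lower bounds on the number of matrix-vector products. We borrow their idea of truncating the likelihood ratio once the queries become informative. Li and Woodruff (2016) proved quadratic lower bounds for nonadaptive sketches of the operator norm. Kacham and Woodruff (2023) studied how many adaptive rounds are needed to make a subquadratic number of measurements.

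The spiked tensor model is due to Montanari and Richard (2014), and Montanari, Reichman and Zeitouni (2015) analyzed it by the second-moment method under full observation. Hardness results are known for particular dynamics (Ben Arous, Gheissari and Jagannath, 2020) and for statistical queries (Dudeja and Hsu, 2021). Our bound restricts only the number of measurements.

Our upper bound combines known tools. The algorithm is phased elimination (Lattimore and Szepesvári, 2020, Chapter 22), and Wagenmaker, Katz-Samuels and Jamieson (2021) give related geometric refinements. We remove the logarithms with the tensor-power construction of norming sets (Bloom et al., 2012; Barvinok, 2014). The main contribution of this paper is the lower bounds.

**Notation.** We write $\mathbb B$ and $\mathbb S$ for the unit ball and sphere of $\mathbb R^d$, and $\mathcal H_d=\{\pm d^{-1/2}\}^d\subset\mathbb S$ for the cube. Tensors are treated as vectors, with Euclidean norm $\|\cdot\|$. For a random variable or vector $X$, we let $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Markov's inequality gives
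$$\mathbb P\big(\|X\|>e\|X\|_{L^p}\big)\le e^{-p}. \tag{1}$$
The positive constants $c,C$, and those in asymptotic notation, depend only on $q$. All lower bounds assume that $d$ exceeds a constant depending only on $q$.

## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\mathcal F_q(\mathcal X)$ be the set of polynomials of degree at most $q$ with $|f|\le1$ on $\mathcal X$. The environment fixes an unknown $f\in\mathcal F_q(\mathcal X)$. In each round $t=1,\dots,T$:

1. the learner picks $x_t\in\mathcal X$, using its past observations and private randomness;
2. the learner observes $f(x_t)+Z_t$, where the $Z_t$ are independent standard Gaussians.

The minimax regret is
$$R_T(\mathcal X,q)=\inf_{\text{learner}}\ \sup_{f\in\mathcal F_q(\mathcal X)}\ \mathbb E\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(x_t)\Big).$$

We prove our lower bounds for a more powerful kind of learner. A *measurement procedure* for a tensor $Y$ adaptively picks arbitrary tensors $A_1,\dots,A_T$ and observes
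$$y_t=\langle A_t,Y\rangle+\sigma Z_t .$$
It has *budget* $m$ if $\sum_t\min\{1,\|A_t\|^2/\sigma^2\}\le m$ for every sequence of observations. We allow $\sigma=0$, in which case each measurement costs one.

## 3 Algorithms and main results

### 3.1 Phased elimination

Let $n=\binom{d+q}{q}$. For a nonempty compact set $\mathcal S$, let $\phi(x)$ list a basis of the polynomials of degree at most $q$ restricted to $\mathcal S$. An *optimal design* of size $N$ consists of points $x_1,\dots,x_N\in\mathcal S$ that maximize $\det\sum_i\phi(x_i)\phi(x_i)^\top$. The following lemma is proved in Appendix A.1.

**Lemma 1.** *Let $\varepsilon,\zeta\in(0,1]$ and $N(\varepsilon,\zeta)=\lceil Cn(d+\log(1/\zeta))/\varepsilon^2\rceil$. The least-squares estimate $\hat f$ from an optimal design of this size satisfies $\max_{\mathcal S}|\hat f-f|\le\varepsilon$ with probability at least $1-\zeta$.*

> **Algorithm 1.** Set $\mathcal X_1=\mathcal X$ and $\ell_*=\max\{0,\lceil\frac12\log_2(T/(nd))\rceil\}$. For $\ell=1,\dots,\ell_*$, while rounds remain:
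>
> 1. Play an optimal design of size $N_\ell=N(2^{-\ell},4^{\ell-\ell_*})$ on $\mathcal X_\ell$, and compute $\hat f_\ell$.
> 2. Set $\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\hat f_\ell(x)\ge\max_{\mathcal X_\ell}\hat f_\ell-2^{1-\ell}\}$.
>
> In any remaining rounds, play a point of $\mathcal X_{\ell_*+1}$.

### 3.2 Upper bound on the regret

**Theorem 2.** *For every compact $\mathcal X\subset\mathbb R^d$, the regret of Algorithm 1 is at most $C\min\{T,d^{(q+1)/2}\sqrt T\}$.*

The proof is in Appendix A.2.

### 3.3 Lower bounds on the regret

Our main result matches Theorem 2 at every horizon.

**Theorem 3.** *Suppose that either*

- *(a) $q\ge3$ and $\mathcal H_d\subseteq\mathcal X\subseteq\mathbb B$, or*
- *(b) $q=2$ and $\mathcal X=\mathcal H_d$.*

*For every $T\geq 1$ there is a random polynomial $f$ with the following property. For every learner and every $\hat x\in\mathcal X$ that it computes from its $T$ observations, with probability at least $3/4$,*
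$$f\in\mathcal F_q(\mathcal X)\qquad\text{and}\qquad\max_{\mathcal X}f-f(\hat x)\ge c\min\Big\{1,\sqrt{d^{q+1}/T}\Big\}. \tag{2}$$
*Consequently,*
$$R_T(\mathcal X,q)=\Theta\big(\min\{T,\ d^{(q+1)/2}\sqrt T\}\big).$$

The last claim follows by taking $\hat x=x_t$ in (2), summing over $t$, and using Theorem 2. The theorem also shows that adaptivity does not speed up optimization.

**Corollary 4.** *In both cases of Theorem 3, and for $\varepsilon<c$, finding an $\varepsilon$-optimal point with probability $1/2$ for every $f\in\mathcal F_q(\mathcal X)$ takes $\Theta(d^{q+1}/\varepsilon^2)$ observations. A nonadaptive design attains this bound.*

*Proof.* The lower bound follows from (2). For the upper bound, maximize the estimate of Lemma 1 with accuracy $\varepsilon/2$. ∎

Next consider the adversarial model of Kotłowski and Neu. The environment picks $f_t\in\mathcal F_q(\mathcal X)$ based on the history, and the learner observes $f_t(x_t)$ exactly. The regret is $\max_x\mathbb E\sum_t(f_t(x)-f_t(x_t))$.

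**Corollary 5.** *Let $\mathcal X=\mathbb S$ with $q\ge3$, or $\mathcal X=\mathcal H_d$ with $q\ge2$, and let $T\ge d^{q+1}$. The adversarial minimax regret lies between*
$$c\,d^{(q+1)/2}\sqrt{T/\log T}\qquad\text{and}\qquad C\,d^{(q+1)/2}\sqrt{T\log T}.$$
*The lower bound holds already for i.i.d. sequences $(f_t)$.*

*Proof.* Exponential weights on a finite action set $\mathcal N$ has regret $O(\sqrt{nT\log|\mathcal N|})$ (Bubeck, Cesa-Bianchi and Kakade, 2012). Apply this to the cube, or to a $1/T$-net of the sphere. The net suffices because members of $\mathcal F_q(\mathbb S)$ are $q$-Lipschitz along great circles, by Bernstein's inequality.

For the lower bound, let $a=\sqrt{2\log(20T)}$, let $\bar Z_t$ be $Z_t$ clipped to $[-a,a]$, and set $f_t=(f+\bar Z_t)/(1+a)$. The probability that clipping ever occurs is at most $1/10$. Hence (2) still holds for each $x_t$ with probability at least $1/2$. ∎

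From degree four on, the shape of the domain does not affect the rate at long horizons.

**Theorem 6.** *Let $q\ge4$ and $\mathbb B\subseteq\mathcal X\subseteq r\mathbb B$ with $r\ge2$. If $T\ge r^{4q+8}d^{q+1}$, then $R_T(\mathcal X,q)=\Theta(d^{(q+1)/2}\sqrt T)$.*

The proof is in Appendix A.4. The problem is affinely invariant, so the theorem applies to every compact set with nonempty interior. For convex bodies, John's theorem allows $r=d$.

### 3.4 Lower bounds for tensor PCA

Theorems 3(a) and 6 rest on the following result.

**Theorem 7.** *Let $q\ge3$ and $1\le\alpha\le d^{1/10}$. Let*
$$Y=\alpha\sqrt d\;u_1\otimes\cdots\otimes u_q+G,$$
*where the $u_i$ are uniform on $\mathcal H_d$, the entries of $G$ are standard Gaussians, and all of these are independent. If a measurement procedure with budget $c\,d^q/\alpha^{10}$ outputs $\hat x\in\mathbb B$, then*
$$\mathbb P\big(|\langle\hat x,u_1\rangle|>\alpha^{-4}\big)\le\exp(-c\,d/\alpha^8).$$

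**Corollary 8.** *Let $q\ge3$ and $1\le\Lambda\le c\,d^{1/10}$. Suppose that, for every homogeneous polynomial $f$ of degree $q$, an algorithm finds with probability $1/2$ a point $\hat x\in\mathbb S$ with $|f(\hat x)|\ge\Lambda^{-1}\max_{\mathbb S}|f|$. Then, in the worst case, it makes $\Omega(d^q/\Lambda^{10})$ exact linear measurements of the coefficients of $f$.*

*In particular, it needs $\Omega(d^{q-j}/\Lambda^{10})$ calls to an oracle that returns all derivatives of order at most $j\le q$ at a point.*

## 4 Analysis

We first develop three tools that apply to both hard instances, and then treat the instances in turn. All bounds are uniform in the learner's private randomness, so we regard that randomness as fixed.

Let $Y=\lambda U+G$, where $U$ is a random unit tensor independent of $G$. The first step integrates out $G$. It is the usual Kalman filter calculation, given in Appendix A.3.

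**Lemma 9.** *For a procedure with budget $m$, there are random variables $\xi=(\xi_1,\dots,\xi_T)$ that determine its observations, and tensors $B_t=B_t(\xi_1,\dots,\xi_{t-1})$, such that:*

1. *Given $U$ and $\xi_1,\dots,\xi_{t-1}$, the law of $\xi_t$ is $N(\lambda\langle B_t,U\rangle,1)$.*
2. *For every $\xi\in\mathbb R^T$, the operators $P_t=\sum_{s\le t}B_sB_s^\top$ satisfy $P_T\preceq I$ and $\operatorname{tr}P_T\le m$.*

The constraint $P_T\preceq I$ is the reason for including $G$: measuring the same direction repeatedly reveals only a bounded amount about $U$.

Let $v_t(U)=\langle U,P_tU\rangle$ be the fraction of the spike captured by time $t$. It is nondecreasing in $t$, and it depends only on $U$ and $\xi_1,\dots,\xi_{t-1}$. Fix $\delta>0$, and switch the signal off once this fraction exceeds $\delta$:
$$\mu_t(U)=\lambda\langle B_t,U\rangle\,\mathbf 1\{v_t(U)\le\delta\},\qquad L(U)=\exp\sum_{t=1}^T\Big(\mu_t(U)\xi_t-\tfrac12\mu_t(U)^2\Big).$$
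We use three laws for $(U,\xi)$:

- $\mathbb P$ is the true law.
- Under $\mathbb P_0$, the spike has its prior law and $\xi$ is an independent standard Gaussian vector.
- $\mathbb Q$ has density $L(U)$ with respect to $\mathbb P_0$.

**Lemma 10.** *Let $b=\lambda^2\delta$. For every $j\ge1$ and every event $E$,*
$$\mathbb E_0L(U)^j\le e^{j(j-1)b/2},\qquad\mathbb Q(E)^2\le e^b\,\mathbb P_0(E),\qquad\mathbb P(E)\le\mathbb Q(E)+\mathbb Q\big(v_T(U)>\delta\big).$$

*Proof.* We always have $\sum_t\mu_t(U)^2\le b$. The variable $L(U)^j$ equals the likelihood ratio for the drifts $j\mu_t(U)$, which has mean one, times $\exp(\frac{j(j-1)}2\sum_t\mu_t(U)^2)$. This proves the first bound, and the second follows by Cauchy–Schwarz.

The densities of $\mathbb P$ and $\mathbb Q$ agree on $\{v_T(U)\le\delta\}$. The two laws therefore give the same mass to its complement, which proves the third bound. ∎

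The last tool describes how a fixed operator of small trace can capture a random product tensor. Let $0\preceq P\preceq I$ act on $(\mathbb R^d)^{\otimes q}$. Let $P^{(i)}$ be its partial trace over all factors except the $i$th, divided by $d^{q-1}$. For example,
$$\langle w,P^{(1)}w\rangle=d^{1-q}\sum_{j_2,\dots,j_q}\big\|P^{1/2}(w\otimes e_{j_2}\otimes\cdots\otimes e_{j_q})\big\|^2 .$$
Thus $0\preceq P^{(i)}\preceq I$ and $\operatorname{tr}P^{(i)}=d^{1-q}\operatorname{tr}P$. For $\theta>0$, let $H_i$ project onto the eigenvectors of $P^{(i)}$ with eigenvalue greater than $\theta$. We call these directions *heavy*, and remove them with the projection
$$\Pi=(I-H_1)\otimes\cdots\otimes(I-H_q).$$

**Lemma 11.** *Let $q\ge2$, $\operatorname{tr}P\le\rho d^q$ and $2\le p\le d$. Let $U=u_1\otimes\cdots\otimes u_q$ have independent factors uniform on $\mathcal H_d$. For a constant $J_q\ge1$ depending only on $q$,*
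$$\|P^{1/2}\Pi U\|_{L^p}\le J_q\Big(\sqrt\rho+\sqrt{\theta p/d}+p/d\Big).$$

*Proof.* We use Theorem 1 of Latała (2006). For a tensor $S$ of order $k$, independent standard Gaussian vectors $g_i$, and $p\ge2$, it gives
$$\|\langle S,g_1\otimes\cdots\otimes g_k\rangle\|_{L^p}\le C(k)\sum_\pi p^{|\pi|/2}\|S\|_\pi .$$
The sum is over partitions $\pi$ of the $k$ indices. The norm $\|S\|_\pi$ is the largest inner product of $S$ with a product of unit tensors, one for each block of $\pi$.

View $S=P^{1/2}\Pi$ as a tensor of order $q+1$, with output index $0$. A vector of random signs can be written as $\sqrt{\pi/2}\,\mathbb E[g\mid\operatorname{sign}g]$. Also, $\|\langle g_0,w\rangle\|_{L^p}\ge\frac12\sqrt p\,\|w\|$ for every fixed $w$. Jensen's inequality and Latała's theorem therefore give
$$\|SU\|_{L^p}\le\frac{C}{d^{q/2}\sqrt p}\big\|\langle g_0,S(g_1\otimes\cdots\otimes g_q)\rangle\big\|_{L^p}\le C\sum_\pi d^{-q/2}p^{(|\pi|-1)/2}\|S\|_\pi .$$

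Fix $\pi$. Suppose that the block containing $0$ has $j$ further indices and that there are $l$ other blocks, so $l+j\le q$. Then $\|S\|_\pi$ is a supremum of Frobenius norms $\|S(W\otimes\cdot)\|_F$, where $W$ is a unit tensor on the other $q-j$ indices. Since $S$ is a contraction, $\|S\|_\pi\le d^{j/2}$. The term for $\pi$ is thus at most
$$(p/d)^{l/2}\,d^{(l+j-q)/2}.$$
This is at most $p/d$ if $l\ge2$, and also if $l=1$ and $j\le q-2$. Two cases remain.

- If $l=0$, the term is $d^{-q/2}\|S\|_F\le\sqrt\rho$.
- If $l=1$ and $j=q-1$, then $W$ is a unit vector on a single factor $i$. With $w=(I-H_i)W$, we have $\|S(W\otimes\cdot)\|_F^2\le d^{q-1}\langle w,P^{(i)}w\rangle\le\theta d^{q-1}$. The term is at most $\sqrt{\theta p/d}$. ∎

### 4.1 Analysis of the tensor instance

In the setting of Theorem 7, we have $\lambda=\alpha\sqrt d$. Fix $\eta>0$, depending only on $q$, such that
$$eJ_q\big(9\eta+\sqrt{8\eta}\big)\le\tfrac12,\qquad23\eta\le\frac1{32q^2}. \tag{3}$$
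We assume a budget of $\rho d^q$ and use the parameters
$$\delta=\eta^2\alpha^{-8},\qquad\theta=\eta\alpha^{-2},\qquad\rho=\eta\theta\delta=\eta^4\alpha^{-10},\qquad p=8b=8\alpha^2\delta d .$$
Note that $b\ge\delta d\ge\eta^2d^{1/5}$, and that $2\le p\le d$ for large $d$.

Lemma 10 charges a factor $e^{\alpha^2\delta d}$ for changing measure. The key step is that events involving only one factor of the spike cost much less.

**Lemma 12.** *If $E$ depends only on $(u_i,\xi)$, then $\mathbb Q(E)^2\le4e^{22\eta\delta d}\,\mathbb P_0(E)$.*

*Proof.* By symmetry, take $i=1$. Let $U'=u_1\otimes u_2'\otimes\cdots\otimes u_q'$, where the $u_j'$ are fresh independent copies. By Cauchy–Schwarz,
$$\mathbb Q(E)^2\le\mathbb P_0(E)\;\mathbb E_0\Big[\mathbb E_0[L(U)\mid u_1,\xi]^2\Big]=\mathbb P_0(E)\;\mathbb E_0[L(U)L(U')].$$
Put $\Gamma=\sum_t\mu_t(U)\mu_t(U')$. Then $L(U)L(U')e^{-\Gamma}$ is the likelihood ratio for the drifts $\mu_t(U)+\mu_t(U')$, so it has mean one. Split the expectation according to whether $\Gamma\le\gamma$. Hölder's inequality and $\mathbb E_0L^4\le e^{6b}$ give
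$$\mathbb E_0[L(U)L(U')]\le e^\gamma+e^{3b}\,\mathbb P_0(\Gamma>\gamma)^{1/2}. \tag{4}$$
It remains to bound $\Gamma$ under $\mathbb P_0$, where the measurements are independent of both spikes.

**Reduction to polynomially many times.** We have $\Gamma=\lambda^2\langle U,P_\tau U'\rangle$, where $\tau$ is the last $t\in\{0,\dots,T\}$ at which both $v_t(U)$ and $v_t(U')$ are at most $\delta$.

Call time $0$ a checkpoint. Declare a new checkpoint whenever $\operatorname{tr}P_t$ exceeds its value at the previous checkpoint by more than $d^{-2}$. The checkpoints depend only on $\xi$, and at most $d^{q+2}$ of them are positive. The last checkpoint $s\le\tau$ satisfies $\|P_\tau-P_s\|_{\mathrm{op}}\le d^{-2}$. Since $\lambda^2\le d^2$,
$$\Gamma\le\lambda^2\langle U,P_sU'\rangle+1,\qquad v_s(U')\le\delta .$$

**Averaging over two factors.** Condition on $\xi$, on $U'$, and on all factors of $U$ except $u_2$ and $u_3$. Consider any checkpoint $s$ with $v_s(U')\le\delta$. Since $P_s^2\preceq P_s$, we have $\|P_sU'\|^2\le\delta$. Hence $\langle U,P_sU'\rangle=u_2^\top Wu_3$ for a fixed matrix $W$ with $\|W\|_F\le\sqrt\delta$.

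Bonami's inequality states that a degree-two polynomial in independent signs has $L^p$ norm at most $p-1$ times its $L^2$ norm (O'Donnell, 2014, Theorem 9.21). Thus
$$\|u_2^\top Wu_3\|_{L^p}\le(p/d)\sqrt\delta .$$
Now set
$$\gamma=\lambda^2e\,(p/d)\sqrt\delta+1=8e\,\alpha^4\delta^{3/2}d+1=8e\,\eta\delta d+1 .$$
By (1) and a union bound over the checkpoints, $\mathbb P_0(\Gamma>\gamma)\le d^{q+2}e^{-8b}\le e^{-6b}$ for large $d$. The right side of (4) is then at most $e^\gamma+1\le4e^{22\eta\delta d}$. ∎

**Proof of Theorem 7.** Define $H_i$ and $\Pi$ from $P=P_T$. They are functions of $\xi$ alone. Replacing the factors of $U$ by their projections one at a time gives
$$\sqrt{v_T(U)}\le\|P_T^{1/2}\Pi U\|+\sum_{i=1}^q\|H_iu_i\|. \tag{5}$$

For the first term, apply Lemma 11 under $\mathbb P_0$, conditionally on $\xi$. Our parameters satisfy
$$\sqrt\rho\le\eta\sqrt\delta,\qquad\sqrt{\theta p/d}=\sqrt{8\eta\delta},\qquad p/d\le8\eta\sqrt\delta .$$
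By (1) and (3), this term exceeds $\sqrt\delta/2$ with $\mathbb P_0$-probability at most $e^{-8b}$. By Lemma 10, the $\mathbb Q$-probability is at most $e^{-7b/2}$.

For the other terms, note that $\operatorname{rank}H_i\le\rho d/\theta=\eta\delta d$. With an independent standard Gaussian vector $g$,
$$\mathbb E_0\,e^{d\|H_iu_i\|^2/4}=\mathbb E_0\,e^{\sqrt{d/2}\,\langle H_ig,u_i\rangle}\le\mathbb E_0\,e^{\|H_ig\|^2/4}\le2^{\eta\delta d/2}.$$
The variable $\|H_iu_i\|$ depends only on $(u_i,\xi)$. Markov's inequality, Lemma 12 and (3) therefore give
$$\mathbb Q\Big(\|H_iu_i\|>\frac{\sqrt\delta}{2q}\Big)^2\le4\exp\Big(23\eta\delta d-\frac{\delta d}{16q^2}\Big)\le4\exp\Big(-\frac{\delta d}{32q^2}\Big).$$
Substituting into (5), we obtain $\mathbb Q(v_T(U)>\delta)\le Ce^{-c\delta d}$.

Finally, the event $E=\{|\langle\hat x,u_1\rangle|>\sqrt\delta\}$ depends only on $(u_1,\xi)$. Hoeffding's inequality gives $\mathbb P_0(E)\le2e^{-\delta d/2}$, so Lemma 12 gives $\mathbb Q(E)\le Ce^{-c\delta d}$. By Lemma 10, a bound of the same form holds for $\mathbb P(E)$. Since $\sqrt\delta\le\alpha^{-4}$ and $\delta d=\eta^2d/\alpha^8\ge\eta^2d^{1/5}$, the theorem follows. ∎

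To pass from estimation to optimization, define
$$F(x)=d^{-1/2}\langle Y,x^{\otimes q}\rangle=\alpha\prod_{i=1}^q\langle u_i,x\rangle+d^{-1/2}\langle G,x^{\otimes q}\rangle .$$

**Lemma 13.** *There is $K=K(q)$ with the following property. Let $\Lambda\ge1$, and suppose that $\alpha=(2q)^q(\Lambda+1)(K+1)$ is at most $d^{1/10}$. With probability at least $0.9$,*
$$\max_{\mathbb B}|F|\le2\alpha\qquad\text{and}\qquad\max_{\mathcal H_d}F\ge\Lambda(K+1)+1. \tag{6}$$
*Moreover, the output $\hat x\in\mathbb B$ of any procedure with budget $\rho d^q$ satisfies $|F(\hat x)|\le K+1$ with probability at least $0.9$.*

*Proof.* The maximum of a $q$-linear form over unit vectors is at most twice its maximum absolute value over a $1/(2q)$-net in each argument. There are at most $(1+4q)^{qd}$ tuples of net points. A Gaussian union bound thus gives $\max_{\mathbb B}|\langle G,x^{\otimes q}\rangle|\le K\sqrt d$ with probability at least $1-e^{-d}$, for a suitable $K$.

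Split the coordinates into $q$ nearly equal blocks, and let $x\in\mathcal H_d$ agree with $u_i$ on the $i$th block. By Hoeffding's inequality, with probability $1-o(1)$ we have $\langle u_i,x\rangle\ge1/(2q)$ for every $i$. Then $F(x)\ge(2q)^{-q}\alpha-K$, while $|F|\le\alpha+K$ on $\mathbb B$. This proves (6).

The last claim follows from Theorem 7 and $|F(\hat x)|\le\alpha|\langle\hat x,u_1\rangle|+K$. ∎

**Proof of Corollary 8.** Run the algorithm on $F$. A linear measurement of its coefficients is a linear measurement of $Y$. By Lemma 13, an algorithm making at most $\rho d^q$ of them fails with probability at least $0.8$, and $\rho=\Theta(\Lambda^{-10})$. One call to the derivative oracle consists of $O(d^j)$ linear measurements. ∎

**Proof of Theorem 3(a).** Take $\Lambda=1$, so that $\alpha$ and $\rho$ are constants. Set
$$\varepsilon=\min\Big\{1,\sqrt{\rho d^{q+1}/T}\Big\},\qquad f=\frac{\varepsilon}{2\alpha}F .$$
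After rescaling, the learner is a measurement procedure with $A_t=x_t^{\otimes q}$ and $\sigma=2\alpha\sqrt d/\varepsilon$. Its budget is at most $T/\sigma^2\le\rho d^q$. By Lemma 13, with probability at least $0.8$ we have $|f|\le1$ on $\mathbb B$ and $\max_{\mathcal X}f-f(\hat x)\ge\varepsilon/(2\alpha)$. ∎

### 4.2 Analysis of the quadratic instance

For $q=2$ the power method finds any strong spike, so we use a weak one. To make it the maximizer, we add a quadratic penalty that confines good actions to the neighborhood of a code of small rate. On so small a set, the Gaussian background is small too. The code must also look uniformly random to all moments up to linear order. The dual of a low-density parity-check code (Gallager, 1963) has these properties.

**Lemma 14.** *For every $h\in(0,1)$ there is $\kappa\in(0,1/(64e^2)]$ such that the following holds for all large $k$, with $s=\lfloor hk\rfloor$. There are indices $a_{i1},a_{i2},a_{i3}\in\{1,\dots,s\}$, for $i\le k$, such that for uniform $z\in\{0,1\}^s$ the codeword*
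$$\chi(z)=k^{-1/2}\big((-1)^{z_{a_{i1}}+z_{a_{i2}}+z_{a_{i3}}}\big)_{i\le k}$$
*has the same moments of degree at most $\kappa k$ as a uniform point of $\mathcal H_k$.*

*Proof.* It suffices that no nonempty set of $j\le\kappa k$ triples uses every index an even number of times. Choose all indices independently and uniformly. A given set fails only if its $3j$ indices can be matched into equal pairs, which has probability at most $(3j/s)^{3j/2}$. Since $k/s\le2/h$, the total failure probability is at most
$$\sum_{1\le j\le\kappa k}\Big(\frac{ek}j\Big)^j\Big(\frac{3j}s\Big)^{3j/2}\le\sum_{j\ge1}\Big(e\,(6/h)^{3/2}\sqrt\kappa\Big)^j .$$
This is less than one for small $\kappa$. ∎

**Proof of Theorem 3(b).** Fix the absolute constants
$$\alpha=\frac1{6eJ_2},\qquad h=\frac{\alpha^2}{256},\qquad M=\frac{162}\alpha,$$
and then take $\kappa$ from Lemma 14. Let $k=\lfloor d/8\rfloor$. Draw independent random codewords $u,u'$, and let $Y=\alpha\sqrt k\,u\otimes u'+G$ be a $k\times k$ matrix.

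**The spike cannot be found.** Consider a procedure with budget $\kappa k^2$ that outputs a unit vector $\hat w\in\mathbb R^k$. Let $p\in[\kappa k/2,\kappa k]$ be even, and set $\sqrt\delta=3eJ_2\sqrt\kappa$. Then $b=\alpha^2k\delta=\kappa k/4\le p/2$.

For fixed $\xi$, the quantity $v_T(u\otimes u')^{p/2}$ is a polynomial of degree $p$ in each factor. By Lemma 14, its expectation is the same as for uniform factors. Apply Lemma 11 in dimension $k$ with $\theta=1$, so that $\Pi=I$. Together with (1), it gives $\mathbb P_0(v_T>\delta)\le e^{-p}$.

In the same way, Khintchine's inequality gives $\mathbb P_0(|\langle\hat w,u\rangle|>e\sqrt\kappa)\le e^{-p}$. Since $e\sqrt\kappa\le1/8$, Lemma 10 yields
$$\mathbb P\big(|\langle\hat w,u\rangle|>1/8\big)\le2e^{-p/4}. \tag{7}$$

**The reward.** Read the coordinates of $x\in\mathcal H_d$ as bits in $\{0,1\}$, which are affine functions of $x$. Select $3k+s\le4k$ of them, and call them $\omega,\beta,\tilde\beta\in\{0,1\}^k$ and $z\in\{0,1\}^s$. Define
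$$w(x)=k^{-1/2}(1-2\omega_i)_{i\le k},\qquad V_1(x)=\frac1k\sum_{i=1}^k\big(\omega_i+z_{a_{i1}}+z_{a_{i2}}+z_{a_{i3}}-2\beta_i-2\tilde\beta_i\big)^2 .$$
The $i$th square is at most $16$. It is at least one if $w(x)_i\ne\chi(z)_i$, and otherwise a suitable choice of $\beta_i,\tilde\beta_i$ makes it zero.

Define $w'(x)$, $z'$ and $V_2(x)$ in the same way from a disjoint set of bits. Put $V=V_1+V_2$ and
$$F(x)=k^{-1/2}\langle Y,w(x)\otimes w'(x)\rangle-MV(x).$$
This polynomial has degree at most two.

**Good actions reveal the spike.** There are at most $4^{hk}$ pairs of codewords. With probability $1-o(1)$, therefore,
$$\|G\|_{\mathrm{op}}\le3\sqrt k,\qquad\max_{z,z'}|\langle G,\chi(z)\otimes\chi(z')\rangle|\le2\sqrt{hk}=\alpha\sqrt k/8 .$$
Work on this event. Then $|F|\le D:=4+32M$ on the cube. Encoding $(u,u')$ with zero penalty shows that $\max F\ge7\alpha/8$.

For any $x$, we have $\|w(x)-\chi(z)\|^2+\|w'(x)-\chi(z')\|^2\le4V(x)$. Replacing $w(x)$ and $w'(x)$ by these codewords changes the Gaussian term of $F$ by at most $3\sqrt{8V(x)}\le9\sqrt{V(x)}$. Since $9\sqrt V-MV\le81/(4M)=\alpha/8$,
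$$F(x)\le\alpha|\langle w(x),u\rangle|+\alpha/4. \tag{8}$$

Finally, set $\varepsilon=\min\{1,\sqrt{\kappa k^3/T}\}$ and $f=\varepsilon F/D$. The penalty is known, so the learner is a measurement procedure with unit tensors $A_t$ and $\sigma=D\sqrt k/\varepsilon$. Its budget is at most $\kappa k^2$. Apply (7) to $\hat w=w(\hat x)$ and use (8). With probability $1-o(1)$, we get $f\in\mathcal F_2(\mathcal H_d)$ and $\max f-f(\hat x)\ge\varepsilon\alpha/(2D)$. ∎

## 5 Discussion

**Quadratics on the sphere.** Theorem 3 makes no claim about $q=2$ on the sphere, and our method cannot cover that case. With only one factor left to average over in Lemma 12, the exponent $\alpha^4\delta^{3/2}d$ becomes $\alpha^3\delta d$, which exceeds $\delta d$ for a strong spike. Indeed, the power method shows that Theorem 7 is false for matrices.

**Larger approximation factors.** Corollary 8 shows that an algorithm making $d^{q-\epsilon}$ measurements loses a factor $d^{\Omega(\epsilon)}$. We have not optimized the exponent $10$, and we do not know the exact tradeoff. The corollary also concerns finding a good vector. Our proof does not give the same bound for merely estimating the maximum value.

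**Degree and rank.** The degree is fixed throughout, and our constants deteriorate quickly as it grows. The hard instances also have high rank. It would be interesting to determine how the stochastic regret moves from $d^{q/2}\sqrt T$ to $d^{(q+1)/2}\sqrt T$ as the rank increases.

**Computation.** Algorithm 1 is not efficient, and maximizing a known cubic form on the sphere is already NP-hard (Hillar and Lim, 2013). Our lower bounds are independent of this difficulty, since they allow unlimited computation between measurements.

## Appendix A Omitted proofs

### A.1 The proof of Lemma 1

**Pointwise variance.** We may assume $N\ge2n$. Let $V=\sum_i\phi(x_i)\phi(x_i)^\top$, fix $x\in\mathcal S$, and put $a=\phi(x)^\top V^{-1}\phi(x)$. Add $x$ to the design, and let $V_+$ be the resulting matrix.

The $N+1$ leverage scores $\phi(x_i)^\top V_+^{-1}\phi(x_i)$ sum to at most $n$, and the score of $x$ is $a/(1+a)$. Removing a point multiplies $\det V_+$ by one minus its score. By optimality of the design, $x$ has the smallest score. Thus $a/(1+a)\le n/(N+1)$, which gives $a\le2n/N$. The error $\hat f(x)-f(x)$ is therefore a centered Gaussian with variance at most $2n/N$.

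**A norming set.** Let $D=e(q+1)$. The polynomials of degree at most $qd$, restricted to $\mathcal S$, form a space of dimension $N'\le\binom{d+qd}d\le D^d$. Choose a set $\mathcal N\subseteq\mathcal S$ of $N'$ points that maximizes the absolute determinant of the evaluation matrix of a basis.

By Cramer's rule, the associated Lagrange interpolation functions are bounded by one on $\mathcal S$. For any $g$ of degree at most $q$, interpolating $g^d$ gives $\max_{\mathcal S}|g|^d\le N'\max_{\mathcal N}|g|^d$. Hence $\max_{\mathcal S}|g|\le D\max_{\mathcal N}|g|$.

Taking $g=\hat f-f$, the failure probability is at most
$$2D^d\exp\Big(-\frac{N\varepsilon^2}{4nD^2}\Big),$$
which is at most $\zeta$ for a suitable $C$. ∎

### A.2 The proof of Theorem 2

The regret is always at most $2T$, so assume $T>nd$. Say that phase $\ell$ succeeds if $|\hat f_\ell-f|\le2^{-\ell}$ on $\mathcal X_\ell$. Given the past, it fails with probability at most $4^{\ell-\ell_*}$.

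If all phases before $\ell$ succeed, then $\mathcal X_\ell$ contains a maximizer of $f$, and all its points are $8\cdot2^{-\ell}$-optimal. The sets are nested, so a first failure in phase $\ell$ costs at most $8\cdot2^{-\ell}T$ afterwards. The expected regret is therefore at most
$$\sum_{\ell=1}^{\ell_*}8\cdot2^{-\ell}\big(N_\ell+4^{\ell-\ell_*}T\big)+4\cdot2^{-\ell_*}T .$$
Since $N_\ell\le Cn(d+\ell_*-\ell)4^\ell$, this is at most $C(nd\,2^{\ell_*}+T2^{-\ell_*})\le C\sqrt{ndT}$. Finally, $n\le(d+1)^q$. ∎

### A.3 The proof of Lemma 9

Start with $M_0=0$ and $P_0=0$, and define
$$s_t^2=\sigma^2+\langle A_t,(I-P_{t-1})A_t\rangle,\qquad B_t=\frac{(I-P_{t-1})A_t}{s_t},$$
$$\xi_t=\frac{y_t-\langle A_t,M_{t-1}\rangle}{s_t},\qquad M_t=M_{t-1}+\xi_tB_t .$$
If $s_t=0$, the observation is determined by the past. In that case set $B_t=0$ and draw $\xi_t$ as an independent standard Gaussian. The identity $y_t=s_t\xi_t+\langle A_t,M_{t-1}\rangle$ recovers the observations from $\xi$, and it defines all these quantities for every $\xi\in\mathbb R^T$.

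We show by induction that, given $U$ and $\xi_1,\dots,\xi_t$,
$$Y\sim N\big(M_t+\lambda(I-P_t)U,\ I-P_t\big).$$
This holds at $t=0$. If it holds at $t-1$, then $\xi_t$ is conditionally Gaussian with mean $\lambda\langle B_t,U\rangle$ and variance one, and its covariance with $Y$ is $B_t$. Conditioning on $\xi_t$ adds $B_t(\xi_t-\lambda\langle B_t,U\rangle)$ to the mean of $Y$ and subtracts $B_tB_t^\top$ from its covariance. This completes the induction and proves the first claim.

For the second claim, Cauchy–Schwarz in the seminorm of $I-P_{t-1}$ gives $B_tB_t^\top\preceq I-P_{t-1}$. Hence $P_t\preceq I$ by induction. With $a=\langle A_t,(I-P_{t-1})A_t\rangle\le\|A_t\|^2$, we also have
$$\|B_t\|^2\le\frac a{\sigma^2+a}\le\min\Big\{1,\frac{\|A_t\|^2}{\sigma^2}\Big\}.$$
Summing over $t$ gives $\operatorname{tr}P_T\le m$. ∎

### A.4 The proof of Theorem 6

The upper bound is Theorem 2. For the lower bound, use Lemma 13 with $\Lambda=2^q$, and set
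$$\varepsilon=\sqrt{\rho d^{q+1}/T}\le r^{-2q-4},\qquad f(x)=\frac\varepsilon{2\alpha}F(x)-\frac{(\|x\|^2-1)^2}{2r^4}.$$
On the event (6), the first term is bounded in absolute value by $\varepsilon r^q\le r^{-4}$ on $\mathcal X$. Hence $f\in\mathcal F_q(\mathcal X)$, and
$$\max_{\mathcal X}f\ge\frac\varepsilon{2\alpha}\big(2^q(K+1)+1\big)>0 .$$
Call an action *far* if its norm exceeds $2$. On the same event, every far action has regret at least $r^{-4}$.

Given a learner, define a modified one that follows it until it is about to take more than $Tr^{-2q}$ far actions, and plays $0$ from then on. The modified learner satisfies $\sum_t\|x_t^{\otimes q}\|^2\le(4^q+1)T$. The penalty is known, so this learner is a measurement procedure with $\sigma=2\alpha\sqrt d/\varepsilon$. Its budget is at most $\rho d^q$ because $\alpha\ge2^q$.

Suppose first that the modification is triggered with probability at least $1/2$. With probability at least $0.4$, the event (6) holds as well, and the original learner then has regret at least $Tr^{-2q-4}\ge\varepsilon T$.

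Otherwise, fix $t$ and apply Lemma 13 to the modified learner with output $\hat x=x_t/\max\{1,\|x_t\|\}$. With probability at least $0.3$, the two learners agree, (6) holds, and $|F(\hat x)|\le K+1$. Then either $x_t$ is far, or $F(x_t)\le2^q(K+1)$ by homogeneity. In both cases its regret is at least $\varepsilon/(2\alpha)$. Summing over $t$ completes the proof. ∎
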